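# Best of Both Worlds with Linear Advantage Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular Markov decision processes (MDPs), one algorithm can have $\sqrt T$ regret for adversarial losses and $\mathrm{polylog}(T)$ regret for stochastic losses. We prove that this remains possible with function approximation, assuming only that the policies being searched have advantage functions that are linear in $d$ known features. State values and transitions need not be linear. The learner has no simulator, needs no coverage condition, and observes only the trajectory and its total loss. The bounds are polynomial in $d$ and the horizon, and logarithmic in the numbers of states and policies. They tolerate corruption and approximation error. All of them follow from one inequality, which bounds the regret in terms of the number of episodes in which the learner departs from any fixed deterministic policy. The result is statistical: the algorithm is not computationally efficient.

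## 1 Introduction

Policy optimization improves a policy by comparing actions at the same state. It therefore needs only the advantage function, and it is unaffected when an arbitrary function of the state is added to the action values. For this reason the standard linear assumption for policy gradient methods, compatible function approximation, concerns advantages alone (Sutton et al., 2000). Global guarantees under this assumption typically require a distribution that already covers a good policy (Agarwal et al., 2021).

In tabular MDPs, Dann, Wei and Zimmert (2023a) showed that policy optimization can explore on its own and also adapt to the losses. Their regret is of order $\sqrt T$ against an adversary and polylogarithmic in stochastic environments. They motivate the approach by problems whose transitions are hard to learn, and they leave function approximation open. Their method does not carry over directly. It propagates bonuses through an estimated transition kernel, and under linear advantages neither the kernel nor the value of a bonus need have a compact description.

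We show that linear advantages nevertheless suffice for the best of both worlds. Up to factors polynomial in the dimension, the horizon and logarithms, one algorithm has regret $\sqrt T$ in the adversarial regime and $1/\Delta+\sqrt{\mathcal C/\Delta}$ in the stochastic regime with gap $\Delta$ and corruption $\mathcal C$. Linearity is needed only for the policies in the learner's class. The gap is needed only at states that the optimal policy visits.

The proof has two main ingredients. The first is a loss estimator that vanishes unless two sampled policies disagree along the observed trajectory. The second is a procedure that learns how to compare policies without estimating a transition kernel or a value function.

## 2 Related Work

The self-bounding approach to the best of both worlds was developed for bandits by Wei and Luo (2018) and Zimmert and Seldin (2019). Jin and Luo (2020) and Jin et al. (2021) brought it to tabular MDPs, and Dann et al. (2023a) to policy optimization. Later tabular work covers aggregate feedback (Ito et al., 2025) and data-dependent bounds under unknown transitions (Li et al., 2026). The reduction of Dann et al. (2023b) is more general, but it measures gaps between whole policies. Such a gap is tiny whenever a policy can err at a rarely visited state.

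For adversarial *linear MDPs*, where the transitions are themselves linear, Liu et al. (2024) obtained $\sqrt T$ regret inefficiently. Efficient algorithms followed (Kulkarni et al., 2026; Levy et al., 2026). In the larger class of *linear-Q MDPs*, every policy has a linear action-value function. The adversarial bounds of Luo et al. (2021) and Dai et al. (2023) for this class use a simulator. Without a simulator and with a fixed loss, Weisz et al. (2023) proved polynomial sample complexity, and Ke et al. (2026) proved $\sqrt T$ regret for deterministic transitions. We know of no earlier best-of-both-worlds bound even for linear-Q MDPs. We also know of no sublinear adversarial bound under linear advantages alone.

Several of our tools come from earlier work.

- Treating policies as arms of a linear bandit, with estimated features and bonuses, follows Liu et al. (2024).
- Our bandit algorithm builds on Abernethy et al. (2012), whose method Ito and Takemura (2023) adapted to both worlds. Cancelling a local-norm bias by a term derived from the barrier is related to Lee et al. (2020) and Zimmert and Lattimore (2022).
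- Our estimator resembles two-point estimators (Agarwal et al., 2010) and the centering used in semiparametric bandits (Krishnamurthy et al., 2018).
- Lemma 5(a) is a form of the identity behind structural nested models (Robins, 2004).
- Weisz et al. (2023) showed that differences between policies make further functions linear, and that failed consistency checks shrink a set enclosing the parameters. We use both ideas, with a volumetric count in the style of Jiang et al. (2017).

## 3 Notation and Setting

**Notation.** We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$. For a signed measure $\xi$ on a finite set, let $\xi[F]=\sum_\tau\xi(\tau)F(\tau)$ and $|\xi|=\sum_\tau|\xi(\tau)|$, and let $F\xi$ be the pointwise product. For an array, $\|\cdot\|_1$ is the sum of the absolute values of its entries.

For a compact set $C$ spanning $\mathbb R^D$, let $\det C$ be the maximum of $|\det(x_1,\dots,x_D)|$ over $x_i\in C$. A maximizing tuple is called a *spanner*. By Cramer's rule, every point of $C$ is a combination of a spanner with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008).

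### 3.1 MDP setting

There are $S$ states, divided into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and $A$ actions. The transition kernel $P$ moves from each layer to the next. It is fixed and unknown. Policies are deterministic unless stated otherwise.

Let $\mathbb P^\pi$ be the law of the trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ under $\pi$, and let $\mu^\pi$ be its occupancy measure. For a loss function $\ell$, write $\ell(\tau)=\sum_h\ell(s_h,a_h)$ and $V^\pi(\ell)=\mathbb P^\pi[\ell]$. Let $Q^\pi(s,a;\ell)$ be the usual action-value function.

Before episode $t$, the environment chooses a loss function $\ell_t$ with values in $[0,1]$, possibly depending on the past. The learner draws a policy $\pi_t$ and observes $\tau_t\sim\mathbb P^{\pi_t}$. It also observes one number $L_t\in[0,H]$, whose mean given everything so far is $\ell_t(\tau_t)$. The regret is
$$\mathrm{Reg}(\pi)=\mathbb E\sum_{t=1}^T\big(V^{\pi_t}(\ell_t)-V^\pi(\ell_t)\big).$$

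Let $\chi^\pi(\tau)=\mathbb I\{a_h\ne\pi(s_h)\text{ for some }h\}$. The expected number of episodes that depart from $\pi$ is
$$\mathcal D(\pi)=\mathbb E\sum_{t=1}^T\chi^\pi(\tau_t).$$

### 3.2 Linear advantages

The learner knows $T$, features $\phi(s,a)\in\mathbb R^d$, a tolerance $\epsilon\in[0,1]$, and a policy class $\Pi=\Pi_1\times\dots\times\Pi_H$. Here $\Pi_h$ is any nonempty set of maps from $\mathcal S_h$ to actions.

Call a loss $\ell$ with values in $[0,1]$ *compatible* if, for every $\pi\in\Pi$ and every layer $h$, there are $w\in\mathbb R^d$ and an arbitrary function $\beta:\mathcal S_h\to\mathbb R$ such that
$$|Q^\pi(s,a;\ell)-\beta(s)-\langle\phi(s,a),w\rangle|\le\epsilon\qquad\text{for all }s\in\mathcal S_h\text{ and all }a.\tag{1}$$

**Assumption 1.** Every $\ell_t$ is compatible.

Linear-Q MDPs satisfy (1) with $\beta=0$ and $\epsilon=0$. Condition (1) also holds with $\epsilon=0$ whenever
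$$P(s'|s,a)=P_0(s'|s)+\langle\phi(s,a),m(s')\rangle,\qquad \ell_t(s,a)=\beta_t(s)+\langle\phi(s,a),w_t\rangle,$$
for arbitrary unknown passive dynamics $P_0$ and state costs $\beta_t$. Since our bounds depend on $S$ only through $\ln S$, a state may also be the entire history of a non-Markov process.

The assumption is strictly weaker than linear-Q. Take three layers and actions $\{0,1\}$. Let $s_1$ lead uniformly to $u_1,\dots,u_k$, let $u_i$ lead to $u_i'$, and charge loss $a$ in the last layer only. Then (1) holds exactly for all policies with the scalar feature $\phi(s,a)=a$. The vectors $(Q^\pi(u_i,0))_i=(\pi(u_i'))_i$ span $\mathbb R^k$, so a linear-Q representation needs dimension $k$.

### 3.3 Adversarial versus stochastic regimes

The *adversarial* regime imposes nothing beyond Assumption 1. For the *stochastic* regime we use the condition of Dann et al. (2023a). There are a policy $\pi^\star\in\Pi$, gaps $\Delta(s,a)\ge0$ and real numbers $\lambda_t(\pi)$ such that, for all $t$ and $\pi\in\Pi$,
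$$V^\pi(\ell_t)-V^{\pi^\star}(\ell_t)=\sum_s\sum_{a\ne\pi^\star(s)}\mu^\pi(s,a)\Delta(s,a)-\lambda_t(\pi).\tag{2}$$
The corruption is $\mathcal C=\max\{0,\mathbb E\sum_t\lambda_t(\pi_t)\}$. For i.i.d. losses, take $\ell_t$ to be their mean. If $\pi^\star$ is optimal at every state, (2) then holds with $\lambda_t=0$ and the usual suboptimality gaps. Define
$$\Delta_\star=\min\{\Delta(s,a):\ \mu^{\pi^\star}(s)>0,\ a\ne\pi^\star(s)\}.$$
This is at least the minimum gap over all states.

## 4 Main Results and Techniques Overview

For sufficiently large absolute constants $c$ and $c'$, put
$$D=dH,\qquad\Lambda=\ln(2dHT),\qquad\iota=\lceil c\ln(2dHS|\Pi|T)\rceil,\qquad\kappa=c'd^9H^{11}\Lambda^3.$$
We have not optimized the exponents. We assume $T>\iota$, since otherwise the bounds are trivial.

**Theorem 1.** Under Assumption 1, Algorithm 1 guarantees, for every $\pi\in\Pi$ and every deterministic policy $\pi^\star$,
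$$\mathrm{Reg}(\pi)\le\kappa\Big(\sqrt{\iota\,\mathcal D(\pi^\star)}+\iota+\epsilon\,\mathcal D(\pi^\star)\Big).$$

The two policies in this statement need not be related, and the algorithm knows neither.

**Theorem 2.** Under Assumption 1, Algorithm 1 guarantees, for every $\pi\in\Pi$,
$$\mathrm{Reg}(\pi)\le\kappa\big(\sqrt{\iota T}+\iota+\epsilon T\big)$$
in the adversarial regime. In the stochastic regime, if $\Delta_\star>0$ and $\epsilon\le\Delta_\star/(2\kappa)$, it guarantees
$$\mathrm{Reg}(\pi)\lesssim U+\sqrt{U\mathcal C}+\kappa\iota+\frac{\kappa\epsilon}{\Delta_\star}\,\mathcal C,\qquad\text{where }U=\frac{\kappa^2\iota}{\Delta_\star}.$$

Thus, without corruption, a fixed approximation error that is small relative to the gap still allows polylogarithmic regret.

Rare small gaps are also tolerated. For $\delta>0$, let $\mathrm{tie}(\delta)$ be the probability that $\pi^\star$ visits a state where some other action has gap below $\delta$. The stochastic statement remains true with $\delta$ in place of $\Delta_\star$ and $\mathcal C+\delta T\,\mathrm{tie}(\delta)$ in place of $\mathcal C$.

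One choice of class lets us compete with all policies. Let $\Pi_{\rm lin}$ consist of the policies that play, on each layer $h$, the first action minimizing $\langle\phi(s,a),w_h\rangle$ for some $w_h\in\mathbb R^d$.

**Theorem 3.** Suppose Assumption 1 holds with $\Pi=\Pi_{\rm lin}$ and $\epsilon=0$, as it does in every linear-Q MDP. Then $\iota\lesssim dH\ln(2dHSAT)$. Moreover, Theorem 2 holds for every comparator $\pi$, including randomized ones, and $\pi^\star$ need not lie in $\Pi$.

Under unknown transitions, the tabular bound of Dann et al. (2023a) has an additional corruption term $\mathcal C(\pi)$ that depends on the comparator. They ask whether it is necessary. Theorem 3 with one-hot features has no such term, at the price of a larger polynomial in $U$ and an inefficient algorithm.

### 4.1 Self-bounding through duels

The tabular analysis obtains a factor $\pi_t(a|s)(1-\pi_t(a|s))$ at each state. We need a counterpart that does not involve state visitation probabilities.

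**Lemma 4.** For any policies $\pi$ and $\pi'$,
$$\mathbb P^\pi-\mathbb P^{\pi'}=\chi^{\pi'}\mathbb P^\pi-\chi^\pi\mathbb P^{\pi'}.\tag{3}$$
The quantity $\rho(\pi,\pi')=\mathbb P^\pi[\chi^{\pi'}]$ equals $\frac12|\mathbb P^\pi-\mathbb P^{\pi'}|$. In particular, it is symmetric and satisfies the triangle inequality.

In each episode we draw two policies and execute one of them, chosen by a fair coin. We use the observed loss only if the other policy would have acted differently somewhere on the trajectory. By (3), this estimates the difference of their values without bias. The estimate is nonzero with probability at most $\rho(\pi,\pi^\star)+\rho(\pi',\pi^\star)$, simultaneously for every $\pi^\star$.

### 4.2 Comparing policies without a model

Fix $\pi_\circ\in\Pi$. On each layer, choose $d$ pairs $(s^k,a^k)$ whose vectors $\phi(s^k,a^k)-\phi(s^k,\pi_\circ(s^k))$ represent every $\phi(s,a)-\phi(s,\pi_\circ(s))$ on that layer with coefficients in $[-1,1]$. A spanner within the span of these vectors, padded if necessary, has this property.

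Give each layer its own block of $d$ coordinates. Let $\psi(s,a)\in[-1,1]^D$ hold the coefficients in the block of $s$ and zeros elsewhere, with $\psi(s,\pi_\circ(s))=0$. For any function $Q(s,a)$, define
$$\partial Q(s,a)=Q(s,a)-Q(s,\pi_\circ(s)),\qquad\theta[Q]=\big(\partial Q(s^k,a^k)\big)_{k\le D}.$$
Write $\theta^\pi(\ell)=\theta[Q^\pi(\cdot\,;\ell)]$. Define the trajectory features
$$Y^\pi(\tau)=\sum_h\big(\psi(s_h,a_h)-\psi(s_h,\pi(s_h))\big),\qquad X=Y^{\pi_\circ}.$$
Then $\|X\|_\infty\le1$ and $\|Y^\pi-X\|_\infty\le1$. Also, $Y^\pi$ vanishes on trajectories that follow $\pi$.

For $\theta\in\mathbb R^D$ and an array $\Gamma=(\Gamma_s)_s$ of $D\times D$ matrices, one per state, let
$$G^\pi(\theta,\Gamma)=\theta-\sum_s\Gamma_s\psi(s,\pi(s)),\qquad R^\pi(\xi;\theta,\Gamma)=\langle\xi[Y^\pi],\theta\rangle-\langle\xi[X],G^\pi(\theta,\Gamma)\rangle.\tag{4}$$
Both are linear in $(\theta,\Gamma)$. A *contrast* is a linear combination of trajectory laws whose coefficients sum to zero.

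**Lemma 5.** Let $\ell$ be compatible, let $\pi'\in\Pi$, and let $\theta=\theta^{\pi'}(\ell)$. Then $\|\theta\|_\infty\le H$, and the following hold.

(a) For every contrast $\xi$, we have $\big|\xi[\ell]-\langle\xi[Y^{\pi'}],\theta\rangle\big|\le8DH\epsilon|\xi|$.

(b) There is $\Gamma$ with $\|\Gamma\|_1\le2D^2H^2$ such that $|R^\pi(\xi;\theta,\Gamma)|\le20D^2H^2\epsilon|\xi|$ for every $\pi\in\Pi$ and every contrast $\xi$.

Part (a) lets us evaluate a policy from contrasts observed under other policies. However, the features $Y^\pi$ change with the policy being evaluated, so the usual $D$-dimensional potential argument does not apply. Part (b) converts $Y^\pi$ into the common feature $X$, but only in the unknown directions $\theta$ that are true parameters. We show that persistent uncertainty must either rule out some directions $\theta$ or reveal a new direction of $X$.

A further difficulty is that the learner must keep changing its policy, so informative signals from different episodes can cancel. The weights that prevent this depend on the unknown $\Gamma$. We choose $\Gamma$ by online learning, which fixes each weight before its trajectory is drawn.

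## 5 Algorithm

Time is divided into *stages*, and stages into *epochs*. A stage fixes a set of reference trajectories and a budget $N$ on disagreements. An epoch fixes a feature $z(\pi)$ and a bonus $b(\pi)\ge0$ for every policy, and runs follow the regularized leader (FTRL) on them.

---

**Algorithm 1: FTRL with policy duels**

1. Execute $\pi_\circ$ in episodes $1,\dots,\iota$. Set $M_\iota=\iota$.

2. **New stage.** Let $n$ be the number of episodes played so far. Empty the lists $\mathcal Z$ and $\mathcal R$, and set
$$N=2M_n,\qquad B=60D^2H^2\big(\sqrt{\iota N}+\epsilon N\big),\qquad\eta=\frac1{1600D^2H\sqrt N}.$$

3. **New epoch.** Compute $y(\pi)=(z(\pi),b(\pi))\in\mathbb R^{D+1}$ for all $\pi\in\Pi$ by (8). Let $\Omega$ be their convex hull, $p$ its dimension, and $\Phi$ a $p$-self-concordant barrier for it. Initialize the learners of Section 5.2.

4. **In each episode $t$ of the epoch:**

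   - Let $y_t$ minimize $\eta\sum_r\langle y,\hat\ell_r\rangle+\Phi(y)$, where $r$ ranges over the earlier episodes of the epoch. Let $\bar b_t=\langle y_t,\mathbf e\rangle$, where $\mathbf e$ is the last coordinate vector.
   - Draw $v_t$ uniformly from a basis that is orthonormal for $\nabla^2\Phi(y_t)$. Draw $\pi_t^+,\pi_t^-\in\Pi$ so that $y(\pi_t^\pm)$ has mean $y_t\pm v_t$.
   - Draw a fair sign $\sigma_t$ and execute $\pi_t=\pi_t^{\sigma_t}$. Let $I_t$ indicate that $\tau_t$ departs from $\pi_t^{-\sigma_t}$. Set
   $$\hat\ell_t=p\,\sigma_tI_tL_t\,\nabla^2\Phi(y_t)v_t-\mathbf e+\sqrt p\,\bar b_t\nabla\Phi(y_t).$$
   - Update the learners of Section 5.2. Set $M_t=M_{t-1}+\omega(\tau_t)+q(\pi_t)+I_t$, with $\omega$ and $q$ as in Section 5.1.
   - If $t=2n$ or $M_t\ge2M_n$, go to step 2. Otherwise, if the sum of the widths $f(\pi_r)$ from (7) over the epoch exceeds $9D^4B$, extend $\mathcal Z$ and $\mathcal R$ by (10) and go to step 3.

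---

Derivatives and norms are taken within the affine hull of $\Omega$. If $p=0$, take $v_t=0$ and $\hat\ell_t=0$.

### 5.1 Features and bonuses

Within a stage, policies are compared with the reference law $\bar{\mathbb P}=\frac1n\sum_{r\le n}\mathbb P^{\pi_r}$. The learner can compute
$$\omega(\tau)=\frac1n\sum_{r\le n}\chi^{\pi_r}(\tau),\qquad\hat\nu^\pi=\frac1n\sum_{r\le n}\chi^\pi(\tau_r)\,\delta_{\tau_r},\qquad q(\pi)=|\hat\nu^\pi|+\frac\iota n,$$
where $\delta_\tau$ is a point mass. The measure $\hat\nu^\pi$ estimates $\nu^\pi=\chi^\pi\bar{\mathbb P}$. By (3), the contrast of interest and its estimate in episode $t$ are
$$\xi^\pi=\mathbb P^\pi-\bar{\mathbb P}=\omega\,\mathbb P^\pi-\nu^\pi,\qquad\hat\xi_t=\omega(\tau_t)\,\delta_{\tau_t}-\hat\nu^{\pi_t}.\tag{5}$$
Put $x(\pi)=-\hat\nu^\pi[Y^\pi]$. Since $Y^{\pi_t}(\tau_t)=0$, we have $\hat\xi_t[Y^{\pi_t}]=x(\pi_t)$ exactly.

The list $\mathcal Z$ holds signed measures, called *tests*. The list $\mathcal R$ holds linear functionals of $(\theta,\Gamma)$, called *cuts*. Let $\mathcal K$ be the set of pairs $(\theta,\Gamma)$ with $\|\theta\|_\infty\le H$, $\|\Gamma\|_1\le2D^2H^2$, and
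$$|R^\pi(\zeta;\theta,\Gamma)|\le B\quad(\zeta\in\mathcal Z,\ \pi\in\Pi),\qquad|\mathsf r(\theta,\Gamma)|\le B\quad(\mathsf r\in\mathcal R).\tag{6}$$
Let $\Theta$ be the projection of $\mathcal K$ onto $\theta$. Both sets are compact, convex and symmetric. Define the *width* of $\pi$ by
$$\begin{aligned}f(\pi)&=\min_{\alpha\in\mathbb R^{\mathcal Z}}\Big\{B\|\alpha\|_1+\max_{u\in\Theta}\Big\langle x(\pi)-\sum_\zeta\alpha_\zeta\,\zeta[Y^\pi],\,u\Big\rangle\Big\}\\&=\max\big\{\langle x(\pi),u\rangle:\ u\in\Theta,\ |\langle\zeta[Y^\pi],u\rangle|\le B\text{ for all }\zeta\in\mathcal Z\big\}.\end{aligned}\tag{7}$$
The two expressions agree by the minimax theorem, and the minimum is attained because $B>0$. With $\alpha$ a minimizer, set
$$z(\pi)=\sum_\zeta\alpha_\zeta\,\zeta[X],\qquad b(\pi)=f(\pi)+24DH\Big(\sqrt{\iota q(\pi)/n}+\epsilon q(\pi)\Big).\tag{8}$$
Since $n\ge\iota$, we have $q\le2$. We also have $0\le f\le2DH$ and $b\le100DH$.

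### 5.2 Tests and cuts

At the start of an epoch, define
$$\mathcal G=\big\{g\in\mathbb R^D:\ \|g\|_\infty\le2D^2H^2,\ |\langle\zeta[X],g\rangle|\le B\text{ for all }\zeta\in\mathcal Z\big\}.$$
Choose a spanner $\theta_1,\dots,\theta_D$ of $\Theta$ and a spanner $g_1,\dots,g_D$ of $\mathcal G$. For each $j\le D$, start the online learner of Lemma 12, with $W=2N$, on the nonempty convex set
$$\mathcal M_j=\{\Gamma:(\theta_j,\Gamma)\in2D\,\mathcal K\}.$$
Let $\Gamma_{t,j}$ be its choice before episode $t$.

Let $u_t$ attain the maximum in the second line of (7) for $\pi_t$. Define weights $c_{t,j}$ and $c'_{t,j}$ by
$$u_t=\sum_jc_{t,j}\theta_j,\qquad G_t:=\sum_jc_{t,j}\,G^{\pi_t}(\theta_j,\Gamma_{t,j})=3D^2\sum_jc'_{t,j}\,g_j.\tag{9}$$
These weights are determined before $\tau_t$ is drawn. Lemma 13 shows that the spanners exist and that all weights lie in $[-1,1]$.

After the episode, learner $j$ receives the affine loss $\Gamma\mapsto c_{t,j}R^{\pi_t}(\hat\xi_t;\theta_j,\Gamma)$. If the epoch $E$ ends by the width rule, we add the following tests and cuts for $j=1,\dots,D$:
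$$\zeta_j=\sum_{t\in E}c'_{t,j}\,\hat\xi_t,\qquad\mathsf r_j(\theta,\Gamma)=\sum_{t\in E}c_{t,j}\,R^{\pi_t}(\hat\xi_t;\theta,\Gamma).\tag{10}$$

## 6 Sketch of Regret Analysis

This section states the four steps of the analysis. Their full proofs are in the appendices.

Each episode adds at most $4$ to $M_t$, and a stage has at most $n$ episodes. Hence $\iota\le N\le8T$, and on every sample path
$$\sum_{t\in\text{stage}}\big(\omega(\tau_t)+q(\pi_t)+I_t\big)\le M_n+4\le N,\qquad\sum_{t\in\text{stage}}\sqrt{\iota q(\pi_t)/n}\le\sqrt{\iota N}.\tag{11}$$
The second bound follows from the first by Cauchy–Schwarz.

Call an epoch *valid* if, for all compatible $\ell$ and all $\pi\in\Pi$,
$$\big|V^\pi(\ell)-\bar{\mathbb P}[\ell]-\langle z(\pi),\theta^{\pi_\circ}(\ell)\rangle\big|\le b(\pi).\tag{12}$$
The offset $\bar{\mathbb P}[\ell]$ is common to all policies and never has to be estimated. The first step shows that the bonus covers the bias of the features.

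**Lemma 6.** With probability at least $1-1/T$, all epochs are valid.

The second step reduces the regret to the budgets and to the bonuses of the executed policies.

**Lemma 7.** For every $\pi\in\Pi$,
$$\mathrm{Reg}(\pi)\lesssim H\iota+\mathbb E\Big[D^3H\Lambda\sum_{\text{epochs}}\sqrt N+D^{3/2}\sum_{t>\iota}b(\pi_t)\Big].$$

The third step bounds these bonuses. It holds however the policies are chosen.

**Lemma 8.** On every sample path, there are $O(\Lambda)$ stages. Each stage has $O(D\Lambda)$ epochs and satisfies $\sum_{t\in\text{stage}}b(\pi_t)\lesssim D^5\Lambda B$.

The last step relates the budgets to departures from a fixed policy.

**Lemma 9.** For every deterministic $\pi^\star$, we have $\mathbb E M_T\lesssim\Lambda\,(\mathcal D(\pi^\star)+\iota)$.

**Final regret bounds.** Since $N\le2M_T$, Lemmas 7–9 give Theorem 1. Theorem 2 follows from $\mathcal D(\pi^\star)\le T$ in the adversarial regime and from $\Delta_\star\mathcal D(\pi^\star)\le\mathrm{Reg}(\pi^\star)+\mathcal C$ in the stochastic regime. Appendix G has the details.

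## 7 Conclusion

Linear advantage functions suffice for exploration, for $\sqrt T$ regret against adversarial losses, and for polylogarithmic regret in stochastic environments, all with one algorithm.

Several limitations remain. The algorithm searches over the whole policy class and needs to know $\epsilon$. Its polynomial factors are large, and its bounds depend on $\ln S$. The fast rate requires that ties along the optimal policy's trajectories be absent or rare. We leave open whether local, computationally efficient updates can achieve the guarantees of Theorem 3.

# Appendices

We write $\mathbb E_t$ for expectation given the past and $\ell_t$. We write $\mathbb E'_t$ when we also condition on the learner's draws in episode $t$. Under $\mathbb E'_t$, the trajectory $\tau_t$ has law $\mathbb P^{\pi_t}$.

## A Concentration Bounds

**Lemma 10.** With probability at least $1-1/T$, the following hold in every stage.

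(i) For all $\pi\in\Pi$, we have $|\xi^\pi|\le3q(\pi)$ and $q(\pi)\le2|\nu^\pi|+2\iota/n$.

(ii) For all $\pi,\pi'\in\Pi$, we have $\|(\hat\nu^\pi-\nu^\pi)[Y^{\pi'}]\|_\infty\le\sqrt{\iota q(\pi)/n}$.

(iii) For every epoch $E$,
$$\Big\|\sum_{t\in E}w_t\,(\hat\xi_t-\xi^{\pi_t})[Y^{\pi_t'}]\Big\|_\infty\le2\sqrt{\iota N}.$$
Here $(w_t)$ is any of the sequences $(c_{t,j})$, $(c'_{t,j})$ or $(c_{t,j}\psi_k(s,\pi_t(s)))$, for fixed $j,k,s$. The sequence $(\pi'_t)$ is either $(\pi_t)$ or a constant element of $\Pi$.

*Proof.* Let $Z_t\in[-2,2]$ be a function of $\tau_t$, where the function is chosen before $\tau_t$ is drawn. Since $e^{u-u^2}\le1+u$ for $|u|\le\frac12$, every $|x|\le\frac14$ satisfies
$$\mathbb E'_t\,e^{xZ_t-x^2Z_t^2}\le1+x\,\mathbb E_t'Z_t\le e^{x\mathbb E'_tZ_t}.$$
Apply Markov's inequality to the resulting supermartingale. On a fixed interval, with probability at least $1-e^{-l}$,
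$$x\sum_t(Z_t-\mathbb E_t'Z_t)\le x^2W+l,\qquad\text{where }W=\sum_tZ_t^2.$$
Take $l=\iota/144$, and take a union bound over $x=\pm2^{-i}$ with $\frac1{8T}\le|x|\le\frac14$. Choose $|x|$ within a factor two below $\sqrt{l/(W+16l)}$, which lies in $[\frac1{4T},\frac14]$. This gives
$$\Big|\sum_t(Z_t-\mathbb E'_tZ_t)\Big|\le3\sqrt{l(W+16l)}\le\tfrac14\sqrt{\iota(W+\iota)}.\tag{13}$$
The number of sequences used below is polynomial in $D$, $S$ and $|\Pi|$. For large enough $c$, (13) holds for all of them and on all intervals with probability at least $1-1/T$.

For (i), take $Z_r=\chi^\pi(\tau_r)$ on $[1,n]$. Then
$$\big||\hat\nu^\pi|-|\nu^\pi|\big|\le\tfrac14\sqrt{\iota q(\pi)/n}\le q(\pi)/4.$$
Since $\xi^\pi$ has total mass zero, (5) gives $|\xi^\pi|\le2|\nu^\pi|$. Both claims follow.

For (ii), take $Z_r=\chi^\pi(\tau_r)Y_k^{\pi'}(\tau_r)$, for which $W+\iota\le4nq(\pi)$.

For (iii), write
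$$\hat\xi_t-\xi^{\pi_t}=\big(\omega(\tau_t)\delta_{\tau_t}-\omega\mathbb P^{\pi_t}\big)-\big(\hat\nu^{\pi_t}-\nu^{\pi_t}\big).$$
For the first part, apply (13) to each coordinate of $w_t\,\omega(\tau_t)Y^{\pi'_t}(\tau_t)$, using in each episode the $\omega$ of its stage. By (11), $W\le4N$ on an epoch, so this part contributes at most $\frac14\sqrt{5\iota N}$. By (ii) and (11), the second part contributes at most $\sqrt{\iota N}$. ∎

## B Difference Lemmas

*Proof of Lemma 4.* A trajectory that follows both policies has the same probability under both, namely the product of its transition probabilities. Removing these trajectories from both laws gives (3). The two measures on the right of (3) have disjoint supports. They have equal mass, because the left side has total mass zero. ∎

*Proof of Lemma 5.* Action values lie in $[0,H]$, so $\|\theta\|_\infty\le H$.

For $\pi\in\Pi$, (1) shows that $\partial Q^\pi(s,a;\ell)$ is within $2\epsilon$ of $\langle\phi(s,a)-\phi(s,\pi_\circ(s)),w\rangle$. Apply this at $(s,a)$ and at the chosen pairs of its layer to obtain
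$$|\partial Q^\pi(s,a;\ell)-\langle\psi(s,a),\theta^\pi(\ell)\rangle|\le2\epsilon(1+d)\le4D\epsilon.\tag{14}$$

For any real loss $\ell'$ and policies $\tilde\pi,\pi$, the performance difference lemma states that
$$V^{\tilde\pi}(\ell')-V^\pi(\ell')=\mathbb P^{\tilde\pi}\Big[\sum_h\big(Q^\pi(s_h,a_h;\ell')-Q^\pi(s_h,\pi(s_h);\ell')\big)\Big].$$
In a contrast the term $V^\pi(\ell')$ cancels, so
$$\xi[\ell']=\xi\Big[\sum_h\big(\partial Q^\pi(s_h,a_h;\ell')-\partial Q^\pi(s_h,\pi(s_h);\ell')\big)\Big].\tag{15}$$
Part (a) follows by applying (14) to the $2H$ terms in (15).

For (b), let $\mathbf 1_s$ be the loss that equals one at state $s$ and zero elsewhere, and put $\gamma_s=\theta^{\pi_\circ}(\mathbf 1_s)$. Each coordinate of $\gamma_s$ is a difference of two probabilities of visiting $s$. Hence $\sum_s\|\gamma_s\|_1\le2DH$. Set $\Gamma_s=\gamma_s\theta^\top$, so that $\|\Gamma\|_1\le2D^2H^2$.

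Fix $\pi\in\Pi$ and define two losses that do not depend on the action:
$$\ell'(s)=\partial Q^{\pi'}(s,\pi(s);\ell),\qquad\ell''(s)=\langle\psi(s,\pi(s)),\theta\rangle.$$
By (14), they differ by at most $4D\epsilon$. By (4),
$$R^\pi(\xi;\theta,\Gamma)=\Big\langle\xi[X],\sum_s\gamma_s\ell''(s)\Big\rangle-\xi[\ell''].\tag{16}$$

Let $\pi^{h,1}$ play $\pi_\circ$ before layer $h$, $\pi$ on layer $h$, and $\pi'$ afterwards. Let $\pi^{h,0}$ be the same policy with $\pi_\circ$ on layer $h$. Both belong to the product class $\Pi$. Their action values under $\ell$ agree on layers $h$ and later. At an earlier pair $(s,a)$, they differ by the mean of $\ell'(s_h)$ when $\pi_\circ$ is followed from $(s,a)$. Summing over $h$ gives
$$\sum_h\big(Q^{\pi^{h,1}}(s,a;\ell)-Q^{\pi^{h,0}}(s,a;\ell)\big)=Q^{\pi_\circ}(s,a;\ell')-\ell'(s).$$
The maps $\partial$ and $\theta[\cdot]$ are linear and send functions of the state alone to zero. Applying (14) to these $2H$ policies therefore yields
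$$|\partial Q^{\pi_\circ}(s,a;\ell')-\langle\psi(s,a),\theta^{\pi_\circ}(\ell')\rangle|\le8DH\epsilon.$$
By linearity, $\theta^{\pi_\circ}(\ell')=\sum_s\gamma_s\ell'(s)$. Thus (15), applied with $\pi_\circ$, gives
$$\Big|\Big\langle\xi[X],\sum_s\gamma_s\ell'(s)\Big\rangle-\xi[\ell']\Big|\le8DH^2\epsilon|\xi|.$$
Replacing $\ell'$ by $\ell''$ changes the two terms by at most $8D^2H\epsilon|\xi|$ and $4DH\epsilon|\xi|$, respectively. Together with (16), this proves (b). ∎

## C FTRL Regret Bounds

We use two standard results. Write $\|v\|_y^2=v^\top\nabla^2\Phi(y)v$, and let $\|\cdot\|_y^*$ be the dual norm.

**Lemma 11** (Lee and Yue, 2021; Nesterov, 2004, Chapter 4; Abernethy et al., 2012). Every $p$-dimensional convex body $\Omega$ has a $p$-self-concordant barrier $\Phi$. For interior points $x,y$ and any $y'\in\Omega$, the following hold.

1. If $\|v\|_y\le1$, then $y+v\in\Omega$. Also, $\|\nabla\Phi(y)\|_y^*\le\sqrt p$.
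2. We have $\langle\nabla\Phi(x),y'-x\rangle\le p$ and $\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle\ge\|x-y\|_y^2/(1+\|x-y\|_y)$.
3. We have $\Phi\big((1-\frac1T)y'+\frac1Ty\big)\le\Phi(y)+p\ln T$.
4. Let $y_t$ be the FTRL iterates for losses $\hat\ell_t$ with $\eta\|\hat\ell_t\|_{y_t}^*\le\frac14$. Then
$$\sum_t\langle y_t-x,\hat\ell_t\rangle\le\frac{\Phi(x)-\min\Phi}\eta+2\eta\sum_t\big(\|\hat\ell_t\|^*_{y_t}\big)^2.$$

Apply item 2 with $x=(y+y')/2$, and use $u^2/(1+u)\ge u-1$. This gives
$$\|y-y'\|_y\le2p+2+\langle\nabla\Phi(y),y-y'\rangle.\tag{17}$$

**Lemma 12** (see Shalev-Shwartz, 2012). Let $\mathcal M\subset\mathbb R^k$ be a compact convex subset of the $\ell_1$-ball of radius $\varrho$. Suppose the gradients of a sequence of affine losses satisfy $\sum_t\|\nabla_t\|_\infty^2\le W$, where $W$ is known. Then a deterministic online learner has regret at most $4\varrho\sqrt{W\ln(ek)}$ against every point of $\mathcal M$. One such learner is FTRL with the squared norm whose dual exponent is $2\ln(ek)$.

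## D Analysis for the Bias (Lemma 6)

*Proof.* Work on the event of Lemma 10. Fix an epoch, a compatible $\ell$ and $\pi\in\Pi$. Put $\theta=\theta^\pi(\ell)$ and $\theta^\circ=\theta^{\pi_\circ}(\ell)$.

**The true parameter lies in $\Theta$.** Take $\Gamma$ from Lemma 5(b). Each expression constrained in (6) has the form
$$\sum_{t\in E}w_t\,R^{\pi_t'}(\hat\xi_t;\theta,\Gamma),$$
where $E$ is an earlier epoch of the stage. For a test, $w_t=c'_{t,j}$ and $\pi'_t$ is constant. For a cut, $w_t=c_{t,j}$ and $\pi'_t=\pi_t$.

Expand this expression in the entries of $\theta$ and $\Gamma$. By Lemma 10(iii), replacing $\hat\xi_t$ with $\xi^{\pi_t}$ changes it by at most
$$(2\|\theta\|_1+\|\Gamma\|_1)\cdot2\sqrt{\iota N}\le8D^2H^2\sqrt{\iota N}.$$
Lemma 10(i) and (11) give $\sum_{t\in E}|\xi^{\pi_t}|\le3N$. By Lemma 5(b), the expression after replacement has absolute value at most $60D^2H^2\epsilon N$. Hence $(\theta,\Gamma)\in\mathcal K$, and $\theta\in\Theta$.

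**Tests transfer between policies.** Let $\zeta=\sum_tc'_{t,j}\hat\xi_t$ be a test, and let $\xi=\sum_tc'_{t,j}\xi^{\pi_t}$ be the corresponding contrast. By Lemma 5(a) and Lemma 10(iii), both $\langle\zeta[Y^\pi],\theta\rangle$ and $\langle\zeta[X],\theta^\circ\rangle$ lie within $2DH\sqrt{\iota N}+24DH\epsilon N$ of $\xi[\ell]$. They therefore differ by at most $B$.

**Conclusion.** Let $\alpha$ be the minimizer used in (8). Then
$$\langle x(\pi),\theta\rangle-\langle z(\pi),\theta^\circ\rangle=\Big\langle x(\pi)-\sum_\zeta\alpha_\zeta\zeta[Y^\pi],\theta\Big\rangle+\sum_\zeta\alpha_\zeta\big(\langle\zeta[Y^\pi],\theta\rangle-\langle\zeta[X],\theta^\circ\rangle\big).$$
By the two preceding steps and the symmetry of $\Theta$, this has absolute value at most $f(\pi)$.

Finally, $V^\pi(\ell)-\bar{\mathbb P}[\ell]=\xi^\pi[\ell]$ and $\xi^\pi[Y^\pi]=-\nu^\pi[Y^\pi]$. Lemma 5(a) and Lemma 10(i)–(ii) give
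$$|\xi^\pi[\ell]-\langle x(\pi),\theta\rangle|\le24DH\epsilon q(\pi)+DH\sqrt{\iota q(\pi)/n}.$$
Adding the two bounds proves (12). ∎

## E Analysis for the FTRL Regret (Lemma 7)

*Proof.* The first $\iota$ episodes cost at most $H\iota$. By Lemma 6, invalid epochs cost at most $H$ in expectation. Whether an epoch is valid is determined before it starts.

Consider a valid epoch. Put $\vartheta_t=(\theta^{\pi_\circ}(\ell_t),0)$ and
$$y'=\big(1-\tfrac1T\big)y(\pi)+\tfrac1T\arg\min\Phi.$$
The point $y'$ is the mean of $y(\cdot)$ under a distribution on $\Pi$ that gives $\pi$ probability at least $1-1/T$. Also, $\mathbb E_t\,y(\pi_t)=y_t$, and in particular $\mathbb E_t\,b(\pi_t)=\bar b_t$. Averaging (12) under these two distributions gives
$$\mathbb E_tV^{\pi_t}(\ell_t)-V^\pi(\ell_t)\le\langle y_t-y',\vartheta_t-\mathbf e\rangle+2\bar b_t+H/T.\tag{18}$$

**Bias.** By (3), the mean of $\sigma_tI_tL_t$ given $v_t$ and $\pi_t^\pm$ is $\frac12\big(V^{\pi_t^+}(\ell_t)-V^{\pi_t^-}(\ell_t)\big)$. Let $v^1,\dots,v^p$ be the basis from which $v_t$ is drawn. By (12), the mean given $v_t=v^i$ equals $\langle v^i,\vartheta_t\rangle+\delta_i$, where
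$$|\delta_i|\le\tfrac12\langle y_t+v^i,\mathbf e\rangle+\tfrac12\langle y_t-v^i,\mathbf e\rangle=\bar b_t.$$
Expand $y_t-y'$ in this orthonormal basis. Cauchy–Schwarz gives
$$\langle y_t-y',\vartheta_t\rangle\le\mathbb E_t\big\langle y_t-y',\,p\,\sigma_tI_tL_t\nabla^2\Phi(y_t)v_t\big\rangle+\sqrt p\,\bar b_t\|y_t-y'\|_{y_t}.$$
Bound the last norm by (17), substitute into (18), and use the definition of $\hat\ell_t$. We obtain
$$\mathbb E_tV^{\pi_t}(\ell_t)-V^\pi(\ell_t)\le\mathbb E_t\langle y_t-y',\hat\ell_t\rangle+\big(2+\sqrt p\,(2p+2)\big)\bar b_t+H/T.\tag{19}$$

**Stability.** The last coordinate is nonnegative on $\Omega$, so Lemma 11(1) gives $\|\mathbf e\|_{y_t}^*\le\bar b_t$. Since $p\le D+1\le2D$,
$$\|\hat\ell_t\|_{y_t}^*\le pHI_t+(1+p)\bar b_t\le2DHI_t+3D\bar b_t\le302D^2H.$$
Thus $\eta\|\hat\ell_t\|^*_{y_t}\le1/(4\sqrt N)$. Lemma 11(3)–(4) and (11) give, on every sample path,
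$$\sum_{t\in\text{epoch}}\langle y_t-y',\hat\ell_t\rangle\le\frac{p\ln T}\eta+\sum_t\frac{2DHI_t+3D\bar b_t}{2\sqrt N}\lesssim D^3H\Lambda\sqrt N+D\sum_t\bar b_t.$$
Sum (19) over the episodes of valid epochs and take expectations. The lemma follows from the last display and $\mathbb E\,\bar b_t=\mathbb E\,b(\pi_t)$. ∎

## F Bounding the Sum of Bonuses (Lemma 8)

The arguments in this appendix are deterministic. They use neither Lemma 10 nor Assumption 1.

**Lemma 13.** In every epoch, $\Theta$ and $\mathcal G$ contain the cube $[-1/N,1/N]^D$, and all weights in (9) lie in $[-1,1]$.

*Proof.* We use induction over the epochs of a stage. By (11), $\sum_t|\hat\xi_t|\le N$. The earlier weights lie in $[-1,1]$, and $R^\pi(\xi;\theta,0)=\langle\xi[Y^\pi-X],\theta\rangle$. So if $\|\theta\|_\infty\le1/N$ and $\Gamma=0$, every expression in (6) is at most $D\le B$. The same calculation applies to $\mathcal G$. Hence the spanners exist, and $|c_{t,j}|\le1$.

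Put $\bar\Gamma_t=\sum_jc_{t,j}\Gamma_{t,j}$. Convexity and symmetry give $(u_t,\bar\Gamma_t)\in2D^2\mathcal K$. By linearity, $G_t=G^{\pi_t}(u_t,\bar\Gamma_t)$. Therefore
$$\|G_t\|_\infty\le2D^2(H+2D^2H^2)\le6D^4H^2.$$
For $\zeta\in\mathcal Z$, the constraints in (7) and (6) give
$$|\langle\zeta[X],G_t\rangle|\le|\langle\zeta[Y^{\pi_t}],u_t\rangle|+|R^{\pi_t}(\zeta;u_t,\bar\Gamma_t)|\le B+2D^2B\le3D^2B.$$
Thus $G_t\in3D^2\mathcal G$, and $|c'_{t,j}|\le1$. ∎

**Lemma 14.** Let $C'\subseteq C$ be symmetric convex bodies in $\mathbb R^D$. If $\det C'\ge\frac12\det C$, then $C\subseteq2D\,C'$.

*Proof.* Write $x\in C$ as $\sum_ja_jx_j$ in a spanner of $C'$. Replacing $x_j$ by $x$ produces a tuple in $C$ whose absolute determinant is $|a_j|\det C'$. Hence $|a_j|\le2$ for all $j$, so $x\in2D\,C'$. ∎

*Proof of Lemma 8.* Each completed stage at least doubles either $n$ or $M_n$. There are therefore $O(\Lambda)$ stages.

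Let $E$ be an epoch that ends by the width rule. Let $\mathcal K'\subseteq\mathcal K$, $\Theta'\subseteq\Theta$ and $\mathcal G'\subseteq\mathcal G$ be the sets after adding (10). We claim that
$$\det\Theta'<\tfrac12\det\Theta\qquad\text{or}\qquad\det\mathcal G'<\tfrac12\det\mathcal G.\tag{20}$$

Recall that $f(\pi_t)=\langle x(\pi_t),u_t\rangle=\langle\hat\xi_t[Y^{\pi_t}],u_t\rangle$. By (4), (9) and (10),
$$\sum_{t\in E}f(\pi_t)=\sum_j\sum_{t\in E}c_{t,j}R^{\pi_t}(\hat\xi_t;\theta_j,\Gamma_{t,j})+3D^2\sum_j\langle\zeta_j[X],g_j\rangle.\tag{21}$$
Suppose (20) fails. By Lemma 14, $\theta_j\in2D\,\Theta'$ and $g_j\in2D\,\mathcal G'$ for every $j$.

The second inclusion gives $|\langle\zeta_j[X],g_j\rangle|\le2DB$.

The first inclusion gives an array $\Gamma^j$ with $(\theta_j,\Gamma^j)\in2D\,\mathcal K'$. In particular, $\Gamma^j\in\mathcal M_j$. Its cumulative loss for learner $j$ is $\mathsf r_j(\theta_j,\Gamma^j)\le2DB$.

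The set $\mathcal M_j$ lies in the $\ell_1$-ball of radius $4D^3H^2$ in dimension $SD^2$. The learner's gradients have entries of size at most $|\hat\xi_t|\le2$, and $\sum_t|\hat\xi_t|^2\le2N$. By Lemma 12, its regret is at most $16D^3H^2\sqrt{2\iota N}\le DB$. Its own cumulative loss, which is the inner sum in (21), is therefore at most $3DB$.

Substituting into (21) gives
$$\sum_{t\in E}f(\pi_t)\le3D^2B+6D^4B\le9D^4B.$$
This contradicts the width rule and proves (20).

By Lemma 13, both determinants are at least $N^{-D}$. Both sets lie in the cube of radius $2D^2H^2$, so both determinants are at most $(2D^3H^2)^D$. They never increase within a stage. Hence a stage has at most
$$1+2D\log_2(2D^3H^2N)=O(D\Lambda)$$
epochs.

In every epoch, the widths sum to at most $9D^4B+2DH\le10D^4B$. By (11), the remaining part of the bonus (8) sums to at most $B$ over the whole stage. This proves the lemma. ∎

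## G Final Regret Bounds through Self-Bounding

*Proof of Lemma 9.* Let $\rho_t=\rho(\pi_t,\pi^\star)$, so that $\mathcal D(\pi^\star)=\mathbb E\sum_t\rho_t$. By Lemma 4 and the fairness of $\sigma_t$,
$$\mathbb E\,I_t=\mathbb E\,\rho(\pi_t^+,\pi_t^-)\le\mathbb E\big[\rho(\pi_t^+,\pi^\star)+\rho(\pi_t^-,\pi^\star)\big]=2\,\mathbb E\rho_t.$$
The stage containing episode $t$ has $n\ge t/2$. Therefore
$$\mathbb E_t'\,\omega(\tau_t)=|\nu^{\pi_t}|=\frac1n\sum_{r\le n}\rho(\pi_r,\pi_t)\le\rho_t+\frac2t\sum_{r\le T}\rho_r.$$
On the event of Lemma 10, $q(\pi_t)\le2|\nu^{\pi_t}|+4\iota/t$. The complementary event has probability at most $1/T$, and $q\le2$ always. Summing these three bounds over $t$ proves the lemma. ∎

*Proof of Theorem 1.* Write $\mathcal D=\mathcal D(\pi^\star)$. By Lemmas 7 and 8, the definition of $B$, and $N\le2M_T$,
$$\mathrm{Reg}(\pi)\lesssim H\iota+\mathbb E\Big[D^4H\Lambda^3\sqrt{M_T}+D^{17/2}H^2\Lambda^2\big(\sqrt{\iota M_T}+\epsilon M_T\big)\Big].$$
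Apply Jensen's inequality and Lemma 9, and use $\Lambda\le\iota$. This gives
$$\mathrm{Reg}(\pi)\lesssim D^9H^2\Lambda^3\Big(\sqrt{\iota(\mathcal D+\iota)}+\epsilon(\mathcal D+\iota)\Big).$$
Since $D=dH$ and $\epsilon\le1$, the theorem follows. ∎

*Proof of Theorem 2.* The adversarial bound follows from $\mathcal D(\pi^\star)\le T$.

For the stochastic regime, we prove the version with a general $\delta>0$ stated after the theorem. The theorem itself is the case $\delta=\Delta_\star$, for which $\mathrm{tie}(\delta)=0$.

Consider the first departure of $\pi$ from $\pi^\star$. The path leading to that state has the same probability under both policies. So the probability that the first departure occurs at a pair with gap below $\delta$ is at most $\mathrm{tie}(\delta)$. Consequently,
$$\sum_s\sum_{a\ne\pi^\star(s)}\mu^\pi(s,a)\Delta(s,a)\ge\delta\big(\rho(\pi,\pi^\star)-\mathrm{tie}(\delta)\big).$$

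Put $\mathcal C'=\mathcal C+\delta T\,\mathrm{tie}(\delta)$, $U=\kappa^2\iota/\delta$ and $\bar R=\max_{\pi\in\Pi}\mathrm{Reg}(\pi)$. We may assume $\bar R\ge0$. By (2),
$$\delta\,\mathcal D(\pi^\star)\le\mathrm{Reg}(\pi^\star)+\mathcal C'\le\bar R+\mathcal C'.$$
Substituting into Theorem 1 gives
$$\bar R\le\sqrt{U\bar R}+\sqrt{U\mathcal C'}+\kappa\iota+\frac{\kappa\epsilon}\delta(\bar R+\mathcal C').$$
Use $\sqrt{U\bar R}\le U+\bar R/4$ and $\kappa\epsilon/\delta\le\frac12$, and rearrange. ∎

*Proof of Theorem 3.* On layer $h$, a policy in $\Pi_{\rm lin}$ is determined by the signs of at most $SA^2$ linear forms in $w_h$. Any $m$ linear forms on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom mi\le(2m+1)^d$ sign patterns. Hence $\ln|\Pi_{\rm lin}|\le dH\ln(3SA^2)$, which gives the bound on $\iota$.

When $\epsilon=0$, the compatible losses form the intersection of a linear subspace with a cube. So $\bar\ell=\frac1T\mathbb E\sum_t\ell_t$ is compatible.

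We construct a policy in $\Pi_{\rm lin}$ that is optimal for $\bar\ell$, working backward over the layers. Suppose $\pi\in\Pi_{\rm lin}$ acts optimally after layer $h$. On layer $h$, the optimal action values then equal $Q^\pi(s,a;\bar\ell)=\beta(s)+\langle\phi(s,a),w\rangle$. Choosing $w_h=w$ makes the policy optimal on layer $h$ as well.

For any comparator, $\mathrm{Reg}(\pi)=\mathbb E\sum_tV^{\pi_t}(\ell_t)-T\,V^\pi(\bar\ell)$. Thus $\bar R$ is the maximum regret over all policies, including randomized ones. The proof of Theorem 2 used $\pi^\star\in\Pi$ only to obtain $\mathrm{Reg}(\pi^\star)\le\bar R$, so it applies unchanged. ∎
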